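# Optimal Complexity of Policy Gradient Methods for Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the deterministic oracle complexity of robust policy gradient methods under $R$-contamination. Wang and Zou (2022) introduced a robust policy sub-gradient and a smoothed robust policy gradient. Their $\mathcal O(\epsilon^{-3})$ bound for the latter rests on three properties of the policy class: Lipschitz continuity, smoothness and a Polyak–Łojasiewicz (PL) condition. We prove matching upper and lower bounds for classes with these properties. With the sub-gradient, the complexity of finding an $\epsilon$-global optimum is $\Theta(\epsilon^{-3})$. With the smoothed gradient, it is $\Theta(\epsilon^{-7/6})$ up to logarithmic factors. The second lower bound holds even if the algorithm may compute policy gradients from any initial distribution. The non-robust problem needs only $\mathcal O(\epsilon^{-1})$ gradients, so robustness has an unavoidable polynomial cost.

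## 1. Introduction

Robust reinforcement learning (RL) optimizes the worst-case cost of a policy over an uncertainty set of transition kernels (Iyengar, 2005). For the $R$-contamination set, Wang and Zou (2022) derived two first-order quantities for general differentiable policy classes. Their sub-gradient uses trajectories restarted from the worst state. Their smoothed gradient uses trajectories restarted from a softmax distribution over states.

They proved asymptotic convergence for the first method and a complexity of $\mathcal O(\epsilon^{-3})$ for the second. They attributed a factor $\epsilon^{-1}$ of this bound to robustness and smoothing. Their theorem is stated for direct parameterization, but its proof uses only regularity of the policy class, a bounded parameter set and a PL condition.

We ask for the best complexity that these hypotheses allow. Our contributions are as follows.

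- **The sub-gradient has complexity $\Theta(\epsilon^{-3})$.** Projected sub-gradient descent attains this rate. No deterministic method using robust values and sub-gradients does better (Section 3).
- **The smoothed gradient achieves $\tilde{\mathcal O}(\epsilon^{-7/6})$.** We design a quasi-Newton method that uses only smoothed values and gradients (Section 4.1). Smoothing therefore lowers the complexity by a polynomial factor.
- **The exponent $7/6$ is optimal.** No deterministic choice of restart distributions improves it (Section 4.2). Relative to the non-robust rate $\epsilon^{-1}$, robustness costs a factor $\epsilon^{-1/6}$.

For fixed $R$ and fixed constants in the hypotheses, the bounds also match in the effective horizon $1/(1-\gamma)$.

### 1.1 Related Works

**Policy gradient for robust RL.** Sub-gradient methods have $\mathcal O(\epsilon^{-4})$ guarantees under gradient dominance (Wang et al., 2023; Kitamura et al., 2026). Xiao (2022) obtains $\mathcal O(\epsilon^{-1})$ for smooth gradient-dominated objectives. Applied to the smoothed objective, that argument gives $\tilde{\mathcal O}(\epsilon^{-2})$, and accelerated proximal steps give $\tilde{\mathcal O}(\epsilon^{-3/2})$. Under direct parameterization, Li et al. (2022) reach $\mathcal O(\log(1/\epsilon))$ by improving the policy at each state separately. General classes do not permit this, and our lower bounds do not apply to direct parameterization.

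**Matrix games and quasi-Newton methods.** Games between a ball and a simplex need $\tilde\Theta(\epsilon^{-2/3})$ matrix-vector products (Kornowski and Shamir, 2025; Karmarkar et al., 2026). From the first paper we take the idea of hiding directions from both primal and dual queries. From the second and its predecessor (Karmarkar et al., 2025) we take the idea of charging failed steps to the Frobenius error of a reused model. See also Jiang and Mokhtari (2023). We also use the stability of softmax on small balls (Carmon et al., 2021) and accelerated proximal iterations (Lin et al., 2015). Our additional step bounds the drift of the model's target by the descent of a nonconvex objective.

**Lower bounds for nonconvex optimization.** We use resisting oracles (Nemirovski and Yudin, 1983), zero-chains (Carmon et al., 2020), and linear chains placed between nonconvex links (Zhang et al., 2021). Tight bounds for finding stationary points are known for weakly convex problems (Li and Pan, 2026) and nonconvex-concave problems (Pan et al., 2026). These do not give our bounds. Our instances must be maxima of polynomially many smooth functions, and must satisfy a global PL condition at every smoothing level.

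## 2. Preliminaries

**Robust MDP.** Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathsf P,c,\gamma)$ with costs in $[0,1]$ and $\gamma\in[1/2,1)$. Fix $R\in(0,1]$. Nature may replace each $p_s^a$ by $(1-R)p_s^a+Rq$ for any distribution $q$. Set
$$\beta=\gamma(1-R),\qquad \kappa=\frac{\gamma R}{1-\gamma}.$$
A policy $\pi_\theta$ induces a cost vector $c^\theta$ and a nominal transition matrix $P^\theta$. Its robust value function solves
$$V^\theta=c^\theta+\beta P^\theta V^\theta+\gamma R\,(\max_sV^\theta(s))\mathbf 1 .$$
The goal is to minimize $J(\theta)=\rho^\top V^\theta$ over a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior and diameter $D$. A star denotes a minimum over $\Theta$.

**Smoothing.** Let $\mathrm{LSE}(\sigma,v)=\sigma^{-1}\log\sum_se^{\sigma v_s}$. Replacing the maximum above by $\mathrm{LSE}(\sigma,\cdot)$ defines $V^\theta_\sigma$ and $J_\sigma(\theta)=\rho^\top V_\sigma^\theta$. Write $\mathrm{Gap}(\theta,g)=\max_{\theta'\in\Theta}\langle\theta-\theta',g\rangle$.

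**Assumption 2.1.** Each $\pi_\theta(a|s)$ is $k_\pi$-Lipschitz in $\theta$ and has an $l_\pi$-Lipschitz gradient.

**Assumption 2.2 (PL-Condition).** For all $\sigma>0$ and $\theta\in\Theta$,
$$J_\sigma(\theta)-J_\sigma^*\le C_{PL}\,\mathrm{Gap}(\theta,\nabla J_\sigma(\theta))+\frac{2\kappa\log|\mathcal S|}{\sigma}.$$

These are Assumptions 3.2 and 5.3 and the conclusion of Theorem 5.2 in Wang and Zou (2022).

**Finite-max form.** Define
$$U^\theta=(I-\beta P^\theta)^{-1}c^\theta,\qquad F_s(\theta)=\rho^\top U^\theta+\kappa U^\theta(s).$$
Substitution in the Bellman equations gives $V^\theta=U^\theta+\kappa(\max U^\theta)\mathbf 1$ and $V^\theta_\sigma=U^\theta+\kappa\,\mathrm{LSE}(\sigma,U^\theta)\mathbf 1$. The reduction to discount $\beta$ is known (Wang et al., 2023, Proposition F.1). Consequently,
$$J=\max_sF_s,\qquad J_\sigma=\mathrm{LSE}(\sigma/\kappa,F),$$
and each of $V^\theta$ and $V_\sigma^\theta$ determines $F(\theta)$. The robust policy sub-gradient is $\psi(\theta)=\nabla F_{s_\theta}(\theta)$, where $s_\theta$ maximizes $V^\theta$.

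For any family $F=(F_s)$, write $f=\max_sF_s$, $f_\sigma=\mathrm{LSE}(\sigma,F)$ and $y(\theta)=\mathrm{softmax}(\sigma F(\theta))$. Then
$$f\le f_\sigma\le\langle y,F\rangle+\frac{\log|\mathcal S|}{\sigma}.\tag{1}$$
Assumption 2.2 is equivalent to
$$f_\sigma(\theta)-f_\sigma^*\le C_{PL}\,\mathrm{Gap}(\theta,\nabla f_\sigma(\theta))+\frac{2\log|\mathcal S|}{\sigma}\quad\text{for all }\sigma,\theta.\tag{2}$$
Condition (2) is unchanged if $F$ is shifted by a constant or multiplied by a positive number. By (1), it holds whenever $\nu^\top U^\theta$ is gradient dominated with constant $C_{PL}$ for every distribution $\nu\ge\rho/(1+\kappa)$.

We have $\|(I-\beta P^\theta)^{-1}\|_\infty\le1/R$. Hence the size, Lipschitz constant and smoothness constant of $U^\theta(s)$ are at most some $L=L(R,|\mathcal A|,k_\pi,l_\pi)$. For the upper bounds we *normalize* by dividing $F$ by $L/(1-\gamma)$. Each $F_s$ then takes values in $[0,1]$ and is 1-Lipschitz and 1-smooth.

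**Oracles.** An algorithm knows the MDP, $\Theta$ and all constants. It accesses the policy class through one of three oracles.

| Oracle | Query | Answer |
|---|---|---|
| Sub-gradient | $\theta$ | $V^\theta,\ \psi(\theta)$ |
| Smoothed | $\theta,\sigma$ | $V_\sigma^\theta,\ \nabla J_\sigma(\theta)$ |
| Restart | $\theta$ and a distribution $\nu$ | $U^\theta,\ \nabla(\nu^\top U^\theta)$ |

Two restart queries simulate one query of either other type.

Throughout, $\bar\epsilon=(1-\gamma)\epsilon\le1/2$. Constants in the upper bounds depend only on $R,|\mathcal A|,k_\pi,l_\pi$ and $K=\max\{1,C_{PL}D\}$.

An instance is *regular* if $|\mathcal A|=2$, $\rho$ is uniform, $D\le3$, and both assumptions hold with $k_\pi=l_\pi=1$ and $C_{PL}$ equal to a fixed, sufficiently large absolute constant.

## 3. Robust Policy Sub-gradient

We first give a rate for the update $\theta_{t+1}=\prod_\Theta(\theta_t-\alpha\psi(\theta_t))$.

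**Theorem 3.1.** Under Assumptions 2.1 and 2.2, with a suitable constant step size, $\min_{t\le T}J(\theta_t)-J^*\le\epsilon$ for some $T=\mathcal O(\bar\epsilon^{-3})$.

The proof combines the envelope argument of Davis and Drusvyatskiy (2019) with the recursion of Xiao (2022). The main result of this section is that the rate cannot be improved.

**Theorem 3.2 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $\bar\epsilon\le cR$, and let a deterministic algorithm make at most $c(R/\bar\epsilon)^3$ sub-gradient queries. Then its output $\hat\theta$ satisfies $J(\hat\theta)-J^*>\epsilon$ on some regular instance with $|\mathcal S|$ and $d$ polynomial in $R/\bar\epsilon$.

In the hard instance, many states have informative gradients but are never the worst state. The smoothed gradient uses these states, while the sub-gradient does not.

## 4. Smoothed Robust Policy Gradient

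### 4.1 Convergence Rate

We work with the normalized $F$ and denote its Jacobian by $A(\theta)$. At an iterate $\theta_k$, with $y=y(\theta_k)$, define
$$W_kv=\sqrt\sigma\,\mathrm{diag}(\sqrt y)\,(v-\langle y,v\rangle\mathbf 1),\qquad B_k=W_kA(\theta_k).$$
The curvature added by smoothing is $B_k^\top B_k$. It can have norm of order $\sigma$, but its trace is also at most $\sigma$. Thus only a few directions have large curvature. We learn them from differences of value functions and store them in a matrix $M$.

The method runs in phases $\delta=1/2,1/4,\dots$, ending with the first phase in which $\delta\le\bar\epsilon/L$. Each phase starts from the previous output and uses
$$\ell=\max\{1,\log|\mathcal S|\},\quad\sigma=\frac{8\ell}\delta,\quad\varrho=\frac1{10K\sigma},\quad\lambda=\delta^{-1/6},\quad\Lambda=400\lambda^2 .$$

**Algorithm 1: Quasi-Newton Robust Policy Gradient (one phase)**

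**Input:** $\theta_0,\delta$. **Initialization:** $M=0\in\mathbb R^{|\mathcal S|\times d}$. For $k=0,1,\dots$:

1. Let $X_k=\{x\in\Theta:\|x-\theta_k\|\le\varrho\}$ and $\phi_k(x)=f_\sigma(x)+\|x-\theta_k\|^2$.
2. Starting at $\theta_k$, run $\mathcal O(\lambda\log\sigma)$ accelerated gradient steps on
$$e_k(z)=\min_{x\in X_k}\{\phi_k(x)+\tfrac\Lambda2\|x-z\|^2\}.$$
Compute each inner minimizer by Algorithm 2.
3. Project the result onto $X_k$ to obtain $\theta_{k+1}$.
4. If $\|\theta_{k+1}-\theta_k\|\le\varrho/2$, **output** $\theta_{k+1}$.

**Algorithm 2: Proximal Step**

**Input:** $z$. Changes to $M$ persist between calls.

1. Set $P=(\Lambda+2)I+M^\top M$ and $x_0=\theta_k$.
2. For $i=0,\dots,T_c-1$, where $T_c=\mathcal O(\log\sigma)$:
   - Let $x_{i+1}=\arg\min_{x\in X_k}\langle\nabla\phi_k(x_i)+\Lambda(x_i-z),x\rangle+\frac12\|x-x_i\|_P^2$.
   - Set $d_i=x_{i+1}-x_i$ and $w_i=W_k(F(x_{i+1})-F(x_i))$.
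   - If $\|w_i-Md_i\|>\lambda\|d_i\|$, declare a *failure*. Add the Broyden correction $(w_i-Md_i)d_i^\top/\|d_i\|^2$ to $M$, project onto $\{\|M\|_F\le\sqrt\sigma\}$, and return to step 1.
3. **Output** $x_{T_c}$.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, this method finds $\theta$ with $J(\theta)-J^*\le\epsilon$ using
$$\mathcal O\big(\bar\epsilon^{-7/6}\log^4(|\mathcal S|/\bar\epsilon)\big)$$
smoothed queries.

Up to logarithms, a phase makes $\lambda/\delta$ proximal steps and has $\delta^{-3/2}/\lambda^2$ failures. The choice $\lambda=\delta^{-1/6}$ balances the two counts.

### 4.2 Lower Bound

**Theorem 4.2 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $\bar\epsilon\le cR$, and let a deterministic algorithm make at most $c(R/\bar\epsilon)^{7/6}$ restart queries. Then its output $\hat\theta$ satisfies $J(\hat\theta)-J^*>\epsilon$ on some regular instance with $|\mathcal S|$ and $d$ polynomial in $R/\bar\epsilon$.

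The instance is a chain of $n^6$ blocks of length about $n$, with optimality gap of order $n^{-6}$. A query reveals at most one coordinate, which gives the exponent $7/6$.

The difficulty is the PL condition, because a smooth chain of this length has suboptimal points with very small gradient. We use nature's maximization to force agreement within blocks. Nature can do this strongly enough for about $n^3$ blocks at a time. An extra *clock* coordinate directs its weight to the blocks where agreement is needed.

## 5. Discussions

Under the hypotheses behind the original $\mathcal O(\epsilon^{-3})$ bound, the optimal exponents are $3$ for the sub-gradient and $7/6$ for the smoothed gradient. The lower bounds concern deterministic algorithms that access a high-dimensional policy class through an oracle. Theorem 4.1 counts queries, and between queries the method stores an $|\mathcal S|\times d$ matrix and minimizes convex quadratics. The optimal rates for randomized algorithms and for sampled gradients are not settled here.

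# Appendix

Norms are Euclidean unless marked, and $z^-=\max\{-z,0\}$. Let $\chi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. In the lower bounds, $n$ is a sufficiently large even integer and all constants are absolute.

## A. A Useful Lemma

**Lemma A.1.** Suppose the size, Lipschitz constant and smoothness constant of every $F_s$ are bounded by an absolute constant. Suppose also that $D\le3$ and that (2) holds with an absolute constant. Then some regular instance has finite-max form $\text{const}+bF$, with $b\ge aR/(2(1-\gamma))$ for an absolute $a>0$. Its MDP does not depend on $F$.

*Proof.* Make every state absorbing under $\mathsf P$, with actions $0,1$ of costs $0,1$. Set
$$\pi_\theta(1|s)=\frac12+a\Big(F_s(\theta)-\frac{\rho^\top F(\theta)}{1+\kappa}\Big).$$
For small $a$, this is a policy class with $k_\pi=l_\pi=1$. Since $U^\theta(s)=\pi_\theta(1|s)/(1-\beta)$,
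$$\rho^\top U^\theta+\kappa U^\theta(s)=\text{const}+\frac{a\kappa}{1-\beta}F_s(\theta).\qquad\square$$

On this instance, a sub-gradient answer is determined by $F(\theta)$ and the gradient of a maximal $F_s$. A restart answer is determined by $F(\theta)$, $\nabla(\nu^\top F)(\theta)$ and $\nabla(\rho^\top F)(\theta)$.

## B. Robust Policy Sub-gradient

### B.1 Proof of Theorem 3.1: Convergence Rate

Normalize $F$ and set $\delta=\bar\epsilon/L$. Both $f$ and $f_\sigma$ become convex after adding $\frac12\|\cdot\|^2$. Let $p$ minimize $f(x)+\|x-\theta\|^2$ over $\Theta$, and let $e(\theta)$ be the minimum value. Define $p_\sigma$ likewise for $f_\sigma$.

Optimality of $p_\sigma$ gives $\mathrm{Gap}(p_\sigma,\nabla f_\sigma(p_\sigma))\le2D\|p_\sigma-\theta\|$. By strong convexity, $p_\sigma\to p$ as $\sigma\to\infty$. So (2) yields $f(p)-f^*\le2K\|p-\theta\|$. Also $\|p-\theta\|^2\le f(\theta)-f(p)\le\|p-\theta\|$. Therefore
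$$e(\theta)-f^*\le f(\theta)-f^*\le3K\|p-\theta\|.\tag{3}$$

Weak convexity gives $\langle\psi,p-\theta\rangle\le f(p)-f(\theta)+\frac12\|p-\theta\|^2\le-\frac12\|p-\theta\|^2$. The next iterate $\theta^+$ thus satisfies
$$e(\theta^+)\le f(p)+\|p-\theta+\alpha\psi\|^2\le e(\theta)-\alpha\|p-\theta\|^2+\alpha^2.$$

Take $\alpha=\delta^2/(18K^2)$ and write $E_t=e(\theta_t)-f^*\ge0$. While $f(\theta_t)-f^*>\delta$, (3) gives $\|p-\theta_t\|^2\ge2\alpha$, and hence
$$E_{t+1}\le E_t-\max\{\alpha^2,\ \alpha E_t^2/(18K^2)\}.$$
So $E_t\le\delta$ after $\lceil18K^2/(\alpha\delta)\rceil$ such steps, and at most $\delta/\alpha^2$ more can follow. Both numbers are $\mathcal O(\delta^{-3})$. $\square$

### B.2 Proof of Theorem 3.2: Lower Bound

**Construction.** Let $N=n^3$ and let $\Theta$ be the unit ball of $\mathbb R^{2N}$. For orthonormal $o_1,\dots,o_N$, put $x_j=\langle o_j,\theta\rangle$ and $z=n^2x$. With $\bar\chi=1-\chi$, define
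$$F_s=n^{-4}\Big(\sum_j\big[2\bar\chi(z_j)+(z_j^-)^2\big]+E_s(z)\Big).$$
There are three kinds of states:

- $N$ *main* states, with $E_i=n^2(\frac12-z_i)-\sum_{j<i}\bar\chi(z_j)$;
- $N$ *neutral* states, with $E_s=0$;
- $(2N)^{11}$ *hidden* states, with $E_s=-n^2(1+\tanh\zeta)$, where $\zeta=n^{-5/2}\sum_jz_j\bar\chi(z_j)$.

Each $F_s$ is $\mathcal O(1)$-smooth. For hidden states this uses $n^2\|\nabla_z\zeta\|^2=\mathcal O(1)$. Values and gradients are $\mathcal O(1)$ at the origin, and hence on $\Theta$. The neutral states give $f\ge0$, with equality at $z=\mathbf 1$.

**PL-condition.** Fix $\sigma$ and $\theta$. Let $g=\nabla_xf_\sigma$, $\hat g=-n^2g$ and $u_j=\chi'(z_j)+2z_j^-$. Let $y_j$ be the softmax weight of main state $j$, and let $y_*$ be the total weight of the hidden states. Differentiating gives
$$\hat g_j\ge u_j+n^2y_j+y_*n^{-1/2}\,\mathrm{sech}^2(\zeta)\,\bar\chi(z_j).\tag{4}$$
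We claim that
$$\sum_j\bar\chi(z_j)\le10n^2\|\hat g\|.\tag{5}$$
This is immediate if $\|\hat g\|\ge n/10$, so assume $\|u\|\le\|\hat g\|<n/10$.

Let $Z=\{j:z_j\le1/4\}$. For $z\ge1/4$ we have $\bar\chi(z)\le\chi'(z)^2$, so $\sum_{j\notin Z}\bar\chi(z_j)\le\|u\|^2$. This proves (5) if $Z$ is empty. Otherwise, the first $i\in Z$ has $E_i\ge n^2/4-\|u\|^2\ge n^2/5$.

Let $\mathcal I$ be the set of main states with $E_i>0$. At most $\|u\|^2\le n^2$ of them have $z_i<-1$. Each of the others has $\bar\chi(z_i)>1/2$ and $\sum_{j<i}\bar\chi(z_j)<3n^2/2$. Hence $|\mathcal I|\le5n^2$.

Give state $s$ the unnormalized weight $\exp(\sigma n^{-4}E_s)$, and put $\varsigma=\sigma/n^2$. The hidden states and $\mathcal I$ together have weight at least
$$e^{\varsigma/5}+(2N)^{11}e^{-2\varsigma}\ge2N.$$
All other states together have weight at most $2N$. Thus $y(\mathcal I)+y_*\ge1/2$. If $y(\mathcal I)\ge1/4$, then (4) gives $\|\hat g\|\ge n/(4\sqrt5)>n/10$, a contradiction. So $y_*\ge1/4$.

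Since $|z_j\bar\chi(z_j)|\le u_j$, we have $|\zeta|\le\|u\|/n\le1/10$. By (4), $\hat g_j\ge n^{-1/2}/5$ on $Z$. Therefore $|Z|\le\sqrt{N|Z|}\le5n^2\|\hat g\|$, which proves (5).

By (4), $y_j\le|g_j|$ and $x_j^-\le|g_j|$. Together with (5) and $\|x\|\le1$, this gives
$$\langle y,F\rangle\le20\|g\|+\|x^-\|^2+\sum_jy_j(n^{-2}-x_j)\le23\|g\|.$$

It remains to compare $\|g\|$ with $\mathrm{Gap}=\|g\|+\langle x,g\rangle$. All $g_j$ are nonpositive. If $x_j>n^{-2}$, then $g_j=-y_j$, and comparison with the neutral states gives $y_j\le e^{-\sigma(x_j-n^{-2})}/N$. Hence
$$\langle x,g\rangle\ge-n^{-2}\|g\|_1-1/\sigma\ge-\tfrac12\|g\|-1/\sigma.$$
Now (1) gives $f_\sigma\le46\,\mathrm{Gap}+(46+\log|\mathcal S|)/\sigma$. Since $f_\sigma^*\ge0$, (2) follows for large $n$.

**Resisting oracle.** After query $\theta_k$, choose a unit vector $o_k$ orthogonal to $\theta_1,\dots,\theta_k$ and $o_1,\dots,o_{k-1}$. Then $z_j=0$ at $\theta_k$ for all $j\ge k$, so $F(\theta_k)$ is already determined.

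A hidden state is never maximal. Neither is a main state $i>k$, since $E_i<E_k$. The gradient of every remaining state lies in the span of $o_1,\dots,o_k$. So the answer does not depend on later choices.

Treat the output as one more query, and complete the orthonormal family using dummy queries. After at most $N/2$ queries, the output has at least $N/2$ zero coordinates. Thus $f(\hat\theta)\ge1/n$. Apply Lemma A.1 with $n$ a small multiple of $R/\bar\epsilon$. $\square$

## C. Proof of Theorem 4.1: Convergence Rate

The normalized $f_\sigma$ is 1-Lipschitz and $(1+\sigma)$-smooth, and $\phi_k$ is 1-strongly convex. We use
$$\|W_kv\|^2=\sigma\,\mathrm{Var}_{y(\theta_k)}(v)\le\sigma\|v\|_\infty^2,\qquad\|B_k\|_F\le\sqrt\sigma,\qquad\sqrt\sigma\varrho\le\sigma\varrho\le\tfrac1{10}.$$

### C.1 The Proximal Step

**Lemma C.1.** For $x,x'\in X_k$ and $v\in\mathbb R^d$, let $a=W_k(F(x')-F(x))$ and $b=W_kA(x)v$. Then
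$$|\langle\nabla f_\sigma(x')-\nabla f_\sigma(x),v\rangle-\langle a,b\rangle|\le\|x'-x\|\|v\|+\tfrac14\|a\|\|b\|.$$

*Proof.* Let $y_u=\mathrm{softmax}(\sigma[(1-u)F(x)+uF(x')])$. The first inner product equals
$$y(x')^\top(A(x')-A(x))v+\sigma\int_0^1\mathrm{Cov}_{y_u}\big(F(x')-F(x),A(x)v\big)\,du.$$
The first term has magnitude at most $\|x'-x\|\|v\|$.

Each entry of $y_u$ is within a factor $e^{1/5}$ of the same entry of $y(\theta_k)$. Since $\mathrm{Var}(X)=\min_c\mathbb E(X-c)^2$, variances are within the same factor. The difference of the two covariance forms therefore has norm at most $e^{1/5}-1<1/4$ relative to $\mathrm{Var}_{y(\theta_k)}$. $\square$

**Lemma C.2.** If steps $i$ and $i+1$ of Algorithm 2 do not fail, then $\|d_{i+1}\|_P\le\frac12\|d_i\|_P$.

*Proof.* Adding the optimality conditions of the two steps gives
$$\|d_{i+1}\|_P^2\le\langle Md_i,Md_{i+1}\rangle-\langle\nabla f_\sigma(x_{i+1})-\nabla f_\sigma(x_i),d_{i+1}\rangle.$$
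Apply Lemma C.1 with $a=w_i$ and $b=W_kA(x_i)d_{i+1}$. Smoothness gives $\|b-w_{i+1}\|\le2\sqrt\sigma\varrho\|d_{i+1}\|\le\lambda\|d_{i+1}\|$. Since $\lambda\|d\|\le\|d\|_P/20$, the two tests imply
$$\|a-Md_i\|\le0.05\|d_i\|_P,\qquad\|b-Md_{i+1}\|\le0.1\|d_{i+1}\|_P.$$
Using $\|Md\|\le\|d\|_P$, we obtain
$$\|d_{i+1}\|_P^2\le\Big(0.155+\frac{1.155}4+\frac1{400}\Big)\|d_i\|_P\|d_{i+1}\|_P.\qquad\square$$

The vector $\nabla f_\sigma(x_{i+1})-\nabla f_\sigma(x_i)-M^\top Md_i$ is a sub-gradient of the constrained inner objective at $x_{i+1}$. By strong convexity, $x_{i+1}$ is within $(1+2\sigma)\|d_i\|$ of the inner minimizer. The condition number of $P$ is at most $1+\sigma$. Hence $T_c=\mathcal O(\log\sigma)$ steps without a failure give error at most $\varrho^2/(500\Lambda^{3/2})$.

The envelope $e_k$ is $\Lambda$-smooth and $\frac12$-strongly convex. Its minimizer is $p_k=\arg\min_{X_k}\phi_k$, and its gradient is $\Lambda$ times the difference between $z$ and the inner minimizer.

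We use the following consequence of Schmidt et al. (2011, Proposition 4). On a $\Lambda$-smooth, $\frac12$-strongly convex function with minimizer $p$, accelerated gradient descent with gradient errors at most $\zeta$ satisfies
$$\|z_j-p\|\le2\sqrt\Lambda\,\big(1-(2\Lambda)^{-1/2}\big)^{j/2}\|z_0-p\|+12\sqrt\Lambda\,\zeta.$$
Thus $\mathcal O(\lambda\log\sigma)$ steps give
$$\|\theta_{k+1}-p_k\|\le\varrho^2/20.\tag{6}$$

### C.2 One Phase

Assume $f(\theta_0)-f^*\le2\delta$, which holds in the first phase.

If the phase stops at iteration $k$, then $\|p_k-\theta_k\|<\varrho$. The ball constraint is inactive, so $\mathrm{Gap}(p_k,\nabla f_\sigma(p_k))\le2D\varrho$. By (1), (2) and (6),
$$f(\theta_{k+1})-f^*\le2K\varrho+3\ell/\sigma+\varrho^2/20\le\delta.$$

At every other iteration, $\|p_k-\theta_k\|\ge\varrho/3$, and so
$$\Delta_k:=f_\sigma(\theta_k)-f_\sigma(\theta_{k+1})\ge\varrho^2/9-\varrho^2/20\ge\varrho^2/20.$$
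These decreases sum to at most $3\delta$. Hence the phase has $T=\mathcal O(\ell^2/\delta)$ iterations.

**Lemma C.3.** At a non-final iteration, $\|B_{k+1}-B_k\|_F=\mathcal O(\sigma\sqrt{\Delta_k})$.

*Proof.* Direct calculation gives
$$\sigma^{-1}\mathrm{KL}(y(p_k)\|y(\theta_k))=f_\sigma(\theta_k)-f_\sigma(p_k)-\langle y(p_k),F(\theta_k)-F(p_k)\rangle.$$
By smoothness, the last inner product is at least $\langle\nabla f_\sigma(p_k),\theta_k-p_k\rangle-\frac12\|\theta_k-p_k\|^2$. This is nonnegative by optimality of $p_k$. By (6), the divergence is therefore at most $2\sigma\Delta_k$.

Also by (6), the log-ratios of $y(p_k)$ and $y(\theta_{k+1})$ are at most $\sigma\varrho^2/10\le2\sigma\Delta_k$ in magnitude. Since $\|\sqrt y-\sqrt{y'}\|^2\le\mathrm{KL}(y\|y')$,
$$H:=\big\|\sqrt{y(\theta_{k+1})}-\sqrt{y(\theta_k)}\big\|\le2\sqrt{2\sigma\Delta_k}.$$

Row $s$ of $B_k$ is $\sqrt{\sigma y_s}\,(\nabla F_s-\nabla f_\sigma)^\top$ evaluated at $\theta_k$. The vector in parentheses has norm at most $2$. Between $\theta_k$ and $\theta_{k+1}$ it changes by at most $2\varrho+\|y(\theta_{k+1})-y(\theta_k)\|_1\le2\varrho+2H$. Hence $\|B_{k+1}-B_k\|_F\le\sqrt\sigma(4H+2\varrho)$, and $\varrho\le\sqrt{20\Delta_k}$. $\square$

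We count failures with the potential $\|M-B_k\|_F^2$, which starts at most $\sigma$. Smoothness gives $\|w_i-B_kd_i\|\le\|d_i\|/10$.

At a failure, the correction changes the action of $M$ only along the unit vector $v=d_i/\|d_i\|$. It reduces $\|(M-B_k)v\|$ from at least $\lambda-0.1$ to at most $0.1$. Projection cannot increase the potential. So each failure lowers it by at least $\lambda^2/2$.

Replacing $B_k$ by $B_{k+1}$ raises the potential by at most $4\sqrt\sigma\|B_{k+1}-B_k\|_F$. By Lemma C.3 and Cauchy–Schwarz, the number of failures is
$$\mathcal O\Big(\frac{\sigma+\sigma^{3/2}\sqrt{T\delta}}{\lambda^2}\Big)=\mathcal O(\ell^{5/2}\delta^{-7/6}).$$

The number of completed calls to Algorithm 2 is $\mathcal O(T\lambda\log\sigma)=\mathcal O(\ell^2\delta^{-7/6}\log\sigma)$. Each failure or completed call accounts for $\mathcal O(\log\sigma)$ queries. Summing over the phases proves the theorem. $\square$

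## D. Proof of Theorem 4.2: Lower Bound

### D.1 Construction

Set $N=n^6$, $\eta=n^{-6}$, $\Delta=n^{-3}$ and $m=(n+1)N$. The parameter is $\theta=(t,\bar x)$, where the clock $t$ lies in $[-1,1]$ and $\bar x$ lies in the unit ball of $\mathbb R^{2m}$.

For orthonormal $o_1,\dots,o_m$, put $x_j=\langle o_j,\bar x\rangle$. Split these coordinates, in order, into blocks $(x_{b,0},\dots,x_{b,n})$ for $b=1,\dots,N$. Block $b$ belongs to *epoch* $\lceil b/n^3\rceil$.

**Residuals.** Obtain $\tilde x$ from $x$ by dividing the two end coordinates of each block by $\sqrt n$. Define $r_{b,0}=0$ and $r_{b,j}=\tilde x_{b,j}-\tilde x_{b,j-1}$ for $1\le j\le n$. Then $r$ is indexed like $x$, and $\|r\|\le2\|x\|$. Write $r^e$ for its restriction to epoch $e$. On a block, the residuals vanish along
$$\mathbf z=(1,n^{-1/2},\dots,n^{-1/2},1).$$

Let $v_1,\dots,v_m\in[-1,1]^{4m}$ be orthogonal, with $\|v_j\|^2\ge2m$. For $i\le4m$, define
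$$\xi_{e,i}=n^{-2}\sum_{j\text{ in epoch }e}v_j(i)\,r_j.$$
If $e$ is an integer with no blocks, the sum is zero. Each $\xi_{e,i}$ is linear and 2-Lipschitz, and
$$\operatorname{mean}_i\xi_{e,i}^2\ge\|r^e\|^2/(2n^4).\tag{7}$$

**Links between blocks.** Put $p_b=x_{b,0}/\eta$, $q_b=x_{b,n}/\eta$ and $q_0=1$. Let $\Phi(z)=\chi(\frac{1+z}2)$ and $\omega(z)=\int_{-\infty}^z(1-|u|)_+\,du$. Define
$$T_b=2-\chi(q_{b-1})\Phi(p_b)-\Phi(q_{b-1})\chi(q_b)+2\omega(t/\eta-b)(1-\chi(q_b))\in[0,4],$$
$$h=\eta(1-t)+\eta^2\sum_b\big[T_b+(p_b^-)^2+(q_b^-)^2\big].$$
Dropping terms with index $N+1$, we have
$$\begin{aligned}-\eta^{-1}\partial_{b,0}h&=\chi(q_{b-1})\Phi'(p_b)+2p_b^-,\\-\eta^{-1}\partial_{b,n}h&=\chi'(q_b)\big[\Phi(q_{b-1})+\Phi(p_{b+1})+2\omega(t/\eta-b)\big]+\Phi'(q_b)\chi(q_{b+1})+2q_b^-.\end{aligned}\tag{8}$$
All terms on the right are nonnegative. Each line vanishes once its own coordinate is at least $\eta$.

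**States.** A state is a tuple $(\tau,e,i,\pm)$ with $\tau\in n^{-7}\mathbb Z\cap[-2,2]$, $e$ an integer satisfying $|e-\lceil\tau/\Delta\rceil|\le1$, and $1\le i\le4m$. Thus $|\mathcal S|$ has order $n^{14}$. Define
$$F_{\tau,e,i,\pm}=h+\tfrac12\|r\|^2-\Gamma_\tau(t)\pm\xi_{e,i},\qquad\Gamma_\tau(t)=400(t-\tau)^2.$$

The function $h$ is $C^1$ and piecewise polynomial. Its Hessian has bounded entries and $\mathcal O(1)$ nonzero entries per row, since $\omega'(t/\eta-b)\ne0$ for at most two $b$. So every $F_s$ is $\mathcal O(1)$-smooth. Its value and gradient are $\mathcal O(1)$ at the origin, and hence on $\Theta$.

The grid contains $1$, so $\min_\tau\Gamma_\tau(t)\le400n^{-7}(1-t)\le\eta(1-t)$. Hence
$$f\ge\eta^2\sum_bT_b\ge0.\tag{9}$$
We have $f=0$ when $t=1$ and every block equals $\eta\mathbf z$. This point is feasible, since $\|x\|^2\le3\eta$ there. So $f^*=0$.

### D.2 PL-Condition

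Fix $\sigma$ and $\theta$. Define
$$\varphi_e=\sigma^{-1}\log\operatorname{mean}_i\cosh(\sigma\xi_{e,i}).$$
This is a nonnegative convex function of $r^e$ that vanishes at $0$. The softmax marginal is $y(\tau,e)\propto e^{\sigma(\varphi_e-\Gamma_\tau)}$, and we write $y(e)=\sum_\tau y(\tau,e)$. Then
$$g:=\nabla_xf_\sigma=\nabla_xh+G,\qquad G=\nabla_x\tfrac12\|r\|^2+\sum_ey(e)\nabla_x\varphi_e .$$

**Step 1: Reduction to small gradients.** On each block, $G$ is orthogonal to $\mathbf z$. By (8), $\nabla_xh$ is nonpositive and supported on the block ends. Taking inner products with $\mathbf z$ on each block and using $\|\mathbf z\|\le2$ gives
$$\|\nabla_xh\|\le2\|g\|,\qquad\|G\|\le3\|g\|.$$

By convexity, $\langle x,G\rangle=\|r\|^2+\mathbb E_y[\pm\xi]\ge0$. By (8),
$$\langle x,\nabla_xh\rangle\ge-\eta\|\nabla_xh\|_1\ge-2\sqrt{2\eta}\,\|g\|.$$
Therefore
$$\mathrm{Gap}(\theta,\nabla f_\sigma)\ge\tfrac12\|g\|+\max_{|t'|\le1}(t-t')\,\partial_tf_\sigma.\tag{10}$$

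By (8), the negative-part terms of $h$ total at most $\frac12\|x\|\|\nabla_xh\|\le\|g\|$. Also $\langle x,G\rangle\le3\|g\|$. So (1) gives
$$f_\sigma\le h_0+4\|g\|+\frac{\log|\mathcal S|}\sigma,\qquad h_0:=\eta(1-t)+\eta^2\sum_bT_b\le6\eta.$$
Since $f_\sigma^*\ge0$, it suffices to show $h_0\le\mathcal O(\mathrm{Gap})+\log|\mathcal S|/\sigma$. This is immediate unless
$$\sigma>\frac{\log|\mathcal S|}{6\eta}\quad\text{and}\quad\|g\|\le c_0\eta,\qquad c_0=10^{-6}.\tag{11}$$
We assume (11) from now on.

**Step 2: The completed blocks form a prefix.** Every term on the right of (8) is at most $2c_0$. Hence $p_b,q_b\ge-c_0$ and $\Phi(q_{b-1})\ge1/4$, which gives $\chi'(q_b)\le8c_0$. So each $q_b$ is either *low* (at most $0.1$) or *high* (at least $0.9$).

Note that $\chi(0.9)=0.972$ and $\Phi'\ge0.14$ on $[-0.9,0.9]$. By (8), if $q_b$ is high, then so are $q_{b-1}$ and $p_{b+1}$, whenever these exist. Thus there is $k\in\{0,\dots,N\}$ such that $q_b$ is high exactly for $b\le k$, and $p_b$ is high for $b\le\min\{k+1,N\}$.

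**Step 3: Residual bounds.** Obtain $w$ from $x$ by subtracting $x_{b,0}\mathbf z$ from each block $b$. It has the same residuals as $x$. Summing residuals along each block and applying Cauchy–Schwarz gives $\|w^e\|\le2n\|r^e\|$. By convexity,
$$\|r^e\|^2+y(e)\varphi_e\le\langle G,w^e\rangle\le2n\|G\|\|r^e\|.\tag{12}$$
Testing with all of $w$ instead gives
$$\sum_ey(e)\varphi_e\le2n\|G\|\|r\|-\|r\|^2\le n^2\|G\|^2\le n^2\eta^2.\tag{13}$$

Define $\zeta_e\ge0$ by $\cosh\zeta_e=e^{\sigma\varphi_e}$. The map $u\mapsto\cosh\sqrt u$ is convex, so (7) gives the first bound below. The second then follows from (12) and $\log\cosh\zeta\ge\frac12\zeta\tanh\zeta$:
$$\|r^e\|\le2n^2\zeta_e/\sigma,\qquad y(e)\tanh\zeta_e\le8n^3\|G\|.\tag{14}$$

**Step 4: Nature has little effect on the clock.** We show that $|\mathbb E_y\Gamma_\tau'(t)|\le\eta/4$.

Let $y^0(\tau,e)\propto e^{-\sigma\Gamma_\tau}$ be a distribution on the same pairs. Then $y=\alpha y^0+y^1$ for some $\alpha\in(0,1]$, where
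$$y^1(\tau,e)=y(\tau,e)(1-e^{-\sigma\varphi_e})\ge0.$$
Call $\tau$ *near* if $|\tau-t|\le\Delta/2$, and *far* otherwise. A far $\tau$ has $\Gamma_\tau>100\eta$. The normalizing sums of $y$ and $y^0$ are both at least $e^{-\sigma\eta}$. So (11) gives
$$y^0(\text{far})\le|\mathcal S|^{-7},\qquad y(\text{far and }\varphi_e\le\Gamma_\tau/2)\le|\mathcal S|^{-7}.$$
We bound four contributions.

- *The measure $y^0$.* Its mean $\mathbb E_{y^0}\tau$ is nondecreasing in $t$, because its derivative is a positive multiple of a variance. At grid points $t\in[-1,1]$, symmetry puts the mean within $3|\mathcal S|^{-7}$ of $t$. So for all $t$ it is within $2n^{-7}$ of $t$. The contribution is $\mathcal O(\eta/n)$.
- *Far pairs of $y^1$ with $\varphi_e\le\Gamma_\tau/2$.* Their mass and contribution are $\mathcal O(|\mathcal S|^{-7})$.
- *Other far pairs of $y^1$.* Here $\varphi_e>50\eta$ and $|\Gamma_\tau'|=2\Gamma_\tau/|t-\tau|\le8\varphi_e/\Delta$. By (13), their mass is at most $n^2\eta/50$ and their contribution is at most $8\eta/n$.
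- *Near pairs of $y^1$.* They involve at most four epochs. By (14) and $1-1/\cosh\zeta\le\tanh\zeta$, their mass is at most $32n^3\|G\|$. Since $|\Gamma_\tau'|\le400\Delta$, they contribute at most $12800\|G\|\le0.04\eta$.

This proves the claim. It also shows that $y^1$ has mass $o(1)$, so $\alpha=1-o(1)$.

**Step 5: The clock is not at the end of the prefix.** Suppose $k<N$ and $k\eta<t<(k+1)\eta$. Let $e$ be the epoch of block $k+1$. Every near $\tau$ is paired with $e$, so $y(e)\ge\alpha\,y^0(\text{near})/3\ge1/4$.

By (14), $\tanh\zeta_e\le32n^3\|G\|\le1/2$, and hence $\zeta_e\le64n^3\|G\|$. Since $\sigma\eta\ge1$,
$$|p_{k+1}-q_{k+1}|\le\frac{n\|r^e\|}\eta\le\frac{128n^6\|G\|}{\sigma\eta}\le384c_0.$$
This contradicts $p_{k+1}-q_{k+1}\ge0.8$.

**Step 6: The clock derivative gives the bound.** We have $\partial_tf_\sigma=\partial_th-\mathbb E_y\Gamma_\tau'$ and
$$\partial_th=\eta\Big[-1+2\sum_b(1-|t/\eta-b|)_+(1-\chi(q_b))\Big].$$
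By Step 5, two cases remain.

If $t\ge(k+1)\eta$, only low $q_b$ enter the sum, and their weights total one. Then $\partial_th\ge0.9\eta$, so $\partial_tf_\sigma\ge\eta/2$. By (10), $\mathrm{Gap}\ge\eta/2\ge h_0/12$.

If $t\le k\eta$, only high $q_b$ enter. Then $\partial_tf_\sigma\le-\eta/2$, so $\mathrm{Gap}\ge\frac12\|g\|+\frac12\eta(1-t)$. There are at most $(1-t)/\eta$ blocks $b>k$, and they contribute at most $4\eta(1-t)$ to $h_0$. For $b\le k$, concavity of $\chi$ and $\Phi$ on $[0.9,\infty)$, together with $\Phi\ge\chi$, gives
$$T_b\le2\chi'(q_{b-1})+\Phi'(p_b)+3\chi'(q_b).$$
By (8), these blocks contribute at most $20\eta\|\nabla_xh\|_1\le\|g\|$. Hence $h_0\le5\eta(1-t)+\|g\|\le10\,\mathrm{Gap}$.

This proves (2) with an absolute constant, for every admissible choice of the $o_j$ and $v_j$.

### D.3 Resisting Oracle

For query $(t_k,\bar x_k,\nu_k)$, define vectors $\tilde\nu_{k,e}\in\mathbb R^{4m}$ by
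$$\tilde\nu_{k,e}(i)=\sum_\tau\big[\nu_k(\tau,e,i,+)-\nu_k(\tau,e,i,-)\big].$$
Let $e(j)$ be the epoch of coordinate $j$. After query $k$, make two choices.

- Choose a unit vector $o_k$ orthogonal to $o_1,\dots,o_{k-1}$ and $\bar x_1,\dots,\bar x_k$.
- Choose $v_k$ to be a vertex of the section of $[-1,1]^{4m}$ orthogonal to $v_1,\dots,v_{k-1}$ and $\tilde\nu_{1,e(k)},\dots,\tilde\nu_{k,e(k)}$.

The second choice involves fewer than $2m$ equations. So at least $2m$ entries of $v_k$ are $\pm1$, and $\|v_k\|^2\ge2m$ as required.

At query $k$, we have $x_j=0$ for $j\ge k$ and $r_j=0$ for $j>k$. So $F(\theta_k)$ depends only on choices already made. By (8), the $x$-gradient of $h+\frac12\|r\|^2$ is supported on the first $k$ coordinates. The rest of $\nabla_x(\nu_k^\top F)$ is
$$n^{-2}\sum_j\langle v_j,\tilde\nu_{k,e(j)}\rangle\nabla_xr_j,$$
and its terms with $j\ge k$ vanish. For the uniform distribution $\rho$, this sum is zero. Thus every answer is consistent with all later choices.

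Treat the output as one more query, and complete the construction using dummy queries. After at most $n^7/2$ queries, all blocks $b>N/2$ are zero at the output. Each such block has $T_b\ge1$, so (9) gives
$$f(\hat\theta)-f^*\ge\tfrac12n^{-6}.$$
Apply Lemma A.1 with $n$ a small multiple of $(R/\bar\epsilon)^{1/6}$. $\square$
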